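# Worst-case Growth of Gains and Overshoot with Network Size in Adaptive Event-triggered Affine Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive event-triggered affine formation protocol of Liu, Liu, Shu and Lam uses one design for any number $n$ of linear agents. This paper determines how its transient depends on $n$. For undirected formations with bounded absolute row sums of the stress matrix and bounded initial errors and gains, the worst-case coupling gain has order $n^{1/2}$, and the worst-case error of a single agent has order $n^{3/4}$. Both orders are attained on bounded-degree graphs within a time independent of $n$, during which one agent makes at least order $n^{7/8}$ broadcasts. With the coupling gains frozen, the error is $O(n^{1/2})$, and it is $O(1)$ on bounded time intervals. For separated agents with short links, the gains are at most polylogarithmic in the plane but can reach order $n^{1/6}$ in space. Given a known bound on the compensation terms, a local leakage term bounds the error independently of $n$.

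**Index Terms.** Adaptive event-triggered control, affine formation control, scalability, stress matrix.

## I. Introduction

Multi-agent systems (MASs) are often deployed in teams whose size was unknown when the agents were designed. Affine formation control suits this practice. A few leaders select an affine image of a nominal shape, and a stress matrix passes their choice to the followers [2], [3]. Stress weights may be negative, so a follower can extrapolate from its neighbors as well as average them.

Adaptive coupling gains remove the need to know the spectrum of the network. They have been developed for consensus [4], event-triggered consensus [5], and scale-free synchronization under disturbances [6]. Liu, Liu, Shu and Lam [1] applied them to affine formations of general linear agents. Each of their followers estimates the constant input that holds it at its target, while adapting both a coupling gain and its triggering rule. These results describe the long-time behavior of each fixed network. They leave open what one agent must withstand as the network grows.

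For fixed-gain protocols, size is known to cause string instability [7], dimension-dependent loss of coherence [8], and even loss of stability [9]. Recent designs of large affine formations measure performance by the spectral gap [10]. We know of no work that determines the size dependence of the gains or peak errors of an adaptive affine formation protocol.

This paper asks how large the gain, error and traffic of one agent can become under the protocol of [1] when all local data are bounded. The contributions, which cover its state-based and output-based versions on undirected graphs, are as follows.

1. The worst-case gain and error have orders $n^{1/2}$ and $n^{3/4}$. The upper bounds do not involve the spectral gap. The lower bounds occur in bounded time, for every nominal shape in general position with a suitable bounded-degree stress, and for any fixed positive bound on the initial errors. They force at least order $n^{7/8}$ broadcasts by one agent.
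2. For separated agents and links of bounded length, two is a critical dimension. The gains are at most polylogarithmic in the plane, while a cubic lattice can force order $n^{1/6}$.
3. If a bound on the compensation terms is known, one local modification preserves convergence and gives an error bound independent of $n$.

Section II states the problem. Section III contains the main results, Section IV applies them to two families of formations, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\iota=\sqrt{-1}$. Kronecker products with identity matrices are suppressed. We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on the *local data* listed in Section II-C.

## II. Preliminaries

### A. Graph Theory

The agents $V=\{1,\dots,n\}$ consist of $n_l$ leaders $V_l$ and $n_f$ followers $V_f$. An undirected graph with real weights $w_{ij}$ defines the symmetric matrix $\Omega$ with off-diagonal entries $-w_{ij}$ and zero row sums. The links and the degree of $\Omega$ are those of this graph. Its follower block is $\Omega_{ff}$. We write $|x|_\Omega^2=x^T\Omega x$, extending vectors on $V_f$ by zero.

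### B. Affine Formation

Agent $i$ has nominal position $a_i\in\mathbb R^\nu$. A vector $x\in\mathbb R^n$ is *affine* if $x_i$ is an affine function of $a_i$. The matrix $\Omega$ is a *stress matrix* if it annihilates all affine vectors. The target is a constant affine image $p_i^*=\Upsilon a_i+\upsilon\in\mathbb R^d$. Reference [1] takes $\nu=d$.

**Assumption 1.** The leaders' nominal positions affinely span $\mathbb R^\nu$. The matrix $\Omega$ is positive semi-definite, and its kernel consists exactly of the affine vectors.

An affine vector that vanishes on the leaders is zero, so $\Omega_{ff}$ is positive definite.

### C. Problem Statement

The agents obey
$$\dot p_i=Ap_i+Bu_i,\qquad q_i=Cp_i,\tag{1}$$
where $B\in\mathbb R^{d\times m}$ has rank $m\ge1$.

**Assumption 2.** The matrices $A+BK$ and $A+FC$ are Hurwitz. Each leader has a compensation term $v_i$ with $(A+BK)p_i^*+Bv_i=0$.

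The Riccati gains of [1] qualify. With $v_f=-\Omega_{ff}^{-1}\Omega_{fl}v_l$, the compensation equation also holds for every follower.

A hat denotes an agent's last broadcast value. Put $\epsilon_{z_i}=\hat z_i-z_i$ and $\epsilon_{y_i}=\hat y_i-y_i$. The output-based protocol of [1] is
$$\begin{aligned}
&\dot z_i=Az_i+Bu_i+F(Cz_i-q_i),\qquad u_i=K\hat z_i+\hat y_i,\\
&\dot y_i=-d_i\hat\theta_i,\qquad \dot d_i=\|\hat\theta_i\|^2,\\
&\dot\varphi_i=\|\epsilon_{z_i}\|^2,\qquad \dot\phi_i=d_i\|\epsilon_{y_i}\|^2 .
\end{aligned}\tag{2}$$
For a follower, $\hat\theta_i=\sum_j\Omega_{ij}\hat y_j$ and $\hat\eta_i=\sum_j\Omega_{ij}\hat z_j$. For a leader, $y_i\equiv v_i$, $\hat\theta_i=0$ and $\hat\eta_i=\hat z_i-p_i^*$. Agent $i$ broadcasts at $t_0^i=0$ and at $t^i_{k+1}=\inf\{t>t_k^i:f_i(t)>0\}$, where
$$f_i=\varphi_i\|\epsilon_{z_i}\|^2+\phi_id_i\|\epsilon_{y_i}\|^2-\|\hat\eta_i\|^2-\|\hat\theta_i\|^2-\mu_ie^{-\varpi_it}.\tag{3}$$
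The positive pair $(\mu_i,\varpi_i)$ takes one value for leaders and one for followers. A broadcast may trigger neighbors at the same instant, and $f_i\le0$ between events. The state-based protocol is the case $z_i\equiv p_i$, which needs no $C$ or $F$.

**Assumption 3.** There are positive constants $W,R,\Gamma$ such that $\|\Omega\|_\infty\le W$ and, for every $i$:

- the norms of $p_i(0)-p_i^*$, $z_i(0)-p_i^*$ and $y_i(0)-v_i$ are at most $R$;
- $1\le d_i(0)\le\Gamma$ and $0<\varphi_i(0),\phi_i(0)\le\Gamma$.

The local data are $A,B,C,K,F,\mu_i,\varpi_i,\nu,W,R,\Gamma$. With these fixed, we study the growth in $n$ of
$$\mathcal D(T)=\max_i d_i(T),\qquad \mathcal P(T)=\max_i\sup_{t\le T}\|p_i(t)-p_i^*\|,$$
and of $\mathcal M(T)$, the largest number of broadcasts made by one agent in $[0,T]$.

## III. Main Results

### A. Upper Bounds

Let $e_i=z_i-p_i^*$, $\delta_i=z_i-p_i$, $\tilde y=y-v$ and $D=\mathrm{diag}\{d_i\}$. Each observer error $\delta_i$ decays exponentially from norm at most $2R$, and
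$$\dot e_i=(A+BK)e_i+BK\epsilon_{z_i}+B(\hat y_i-v_i)+FC\delta_i.\tag{4}$$
The vectors $\tilde y,\epsilon_y,\hat\theta$ vanish on the leaders, and $\hat\theta=\Omega(\tilde y+\epsilon_y)$ on the followers. For $T$ in the interval of existence, define
$$\alpha_i=\int_0^T\|\hat\theta_i\|^2dt,\qquad \beta_i=\int_0^T\big(\|\epsilon_{z_i}\|^2+d_i\|\epsilon_{y_i}\|^2\big)dt .$$

**Lemma 1.** Under Assumptions 1–3, whether the $d_i$ adapt or are frozen at their initial values,
$$\sum_i\frac{\|\tilde y_i(T)\|^2}{d_i(T)}+\int_0^T|\tilde y+\epsilon_y|_\Omega^2\,dt+\sum_i(\alpha_i+\beta_i^2)\lesssim n,\tag{5}$$
$$\max_i\beta_i^2\lesssim1+\max_i\alpha_i,\tag{6}$$
$$\mathcal P(T)\lesssim1+\max_i\sup_{t\le T}\|\tilde y_i(t)\|,\tag{7}$$
$$\sum_i\Big\|\int_0^T\hat\theta_i\,dt\Big\|^2\lesssim n.\tag{8}$$

*Proof.* The number $\beta_i$ is the increment of $\varphi_i+\phi_i$. Integrating $f_i\le0$ therefore gives
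$$\frac{\beta_i^2}4\le\int_0^T(\varphi_i\dot\varphi_i+\phi_i\dot\phi_i)\,dt\le\int_0^T\|\hat\eta_i\|^2dt+\alpha_i+\frac{\mu_i}{\varpi_i}.$$
A Hurwitz system has finite $L_2$ gain. For a leader, $\hat\eta_i=e_i+\epsilon_{z_i}$, so (4) gives $\beta_i^2\lesssim1+\beta_i$. For a follower, $\eta_i=\sum_j\Omega_{ij}e_j$ satisfies
$$\dot\eta_i=(A+BK)\eta_i+B\hat\theta_i+\sum_j\Omega_{ij}(BK\epsilon_{z_j}+FC\delta_j),$$
and $\hat\eta_i=\eta_i+\sum_j\Omega_{ij}\epsilon_{z_j}$. Hence, for all agents,
$$\beta_i^2\lesssim1+\alpha_i+\sum_j|\Omega_{ij}|\beta_j.\tag{9}$$
Taking the maximum over $i$ proves (6).

Next we use a variable-metric function, as in the analysis of adaptive gradient methods [11]. Differentiation gives
$$\frac d{dt}\sum_i\frac{\|\tilde y_i\|^2}{d_i}+|\tilde y|_\Omega^2+|\tilde y+\epsilon_y|_\Omega^2+\sum_i\frac{\dot d_i\|\tilde y_i\|^2}{d_i^2}=|\epsilon_y|_\Omega^2.\tag{10}$$
Since $\|\Omega\|\le W$, the right side has integral at most $W\sum_i\beta_i$, and $\|\hat\theta\|^2\le W|\tilde y+\epsilon_y|^2_\Omega$. Thus $\sum_i\alpha_i\lesssim n+\sum_i\beta_i$. Summing (9) yields
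$$\sum_i\beta_i^2\lesssim n+\Big(n\sum_i\beta_i^2\Big)^{1/2}.$$
So $\sum_i\beta_i^2\lesssim n$ and $\sum_i\beta_i\lesssim n$. Integrating (10) now proves (5).

Integration by parts gives
$$\int_0^T\hat\theta_i\,dt=-\Big[\frac{\tilde y_i}{d_i}\Big]_0^T-\int_0^T\frac{\dot d_i\tilde y_i}{d_i^2}\,dt .$$
As $\int_0^T\dot d_i/d_i^2\,dt\le1$, the squared norm of the last integral is at most $\int_0^T\dot d_i\|\tilde y_i\|^2/d_i^2\,dt$. Summing and using the integral of (10) proves (8).

Finally, let $Y$ and $Z$ be the maxima of $\|\tilde y_i\|$ and $\|e_i\|$ over all agents and $t\le T$. Integrating $f_i\le0$ over a subinterval of length at most one gives $(\int\|\epsilon_{z_i}\|^2dt)^2\lesssim1+Y^2+Z^2$ there. Variation of constants in (4), summed over such intervals, gives $Z\lesssim1+Y+(1+Y+Z)^{1/2}$. This implies (7). ∎

**Theorem 1.** Under Assumptions 1–3, the solution of (1)–(3) exists for all time without Zeno behavior, and $p_i\to p_i^*$. For all $T$,
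$$\sum_id_i(T)^2\lesssim n,\qquad\max_i\beta_i\lesssim n^{1/4},\qquad\mathcal P(T)\lesssim\sqrt{n\mathcal D(T)}\lesssim n^{3/4}.$$
If the $d_i$ are frozen, existence and convergence still hold, and $\mathcal P(T)\lesssim\min\{n^{1/2},e^{\Gamma WT}\}$.

*Proof.* Along (2),
$$\frac d{dt}\Big(|\tilde y|_\Omega^2+\sum_id_i^2\Big)=2\epsilon_y^T\Omega D\hat\theta.\tag{11}$$
Put $X=\sum_id_i(T)^2$ and note that $\alpha_i\le d_i(T)$. The Cauchy–Schwarz inequality in time and Hölder's inequality give
$$X\lesssim n+\sum_{i,j}|\Omega_{ij}|\,d_i(T)^{3/2}\beta_j^{1/2}\le n+WX^{3/4}\Big(\sum_j\beta_j^2\Big)^{1/4}.$$
By (5), $X\lesssim n$. The other two bounds follow from (5)–(7).

For frozen gains, (5) gives $\|\tilde y_i\|\lesssim n^{1/2}$. Held values are past values, so Gronwall's inequality also gives $\|\tilde y_i(t)\|\le Re^{\Gamma Wt}$. Now apply (7).

In both cases all signals and gains are bounded, so $z_i$ and $y_i$ are Lipschitz in time. Between consecutive events of agent $i$, the sum of the first two terms of (3) rises from zero to at least $\mu_ie^{-\varpi_it}$. Events therefore cannot accumulate, and the solution is global. By (5) and $\Omega_{ff}\succ0$, every input of (4) is square integrable. Hence $e_i\to0$ and $p_i\to p_i^*$. ∎

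**Remark 1.** The Lyapunov argument in [1] dominates $\Omega_{ff}D\Omega_{ff}$ by a constant multiple of $D$, with $D$ restricted to the followers. That step needs a prior bound on the ratios of neighboring gains. Theorem 1 avoids it and confirms the convergence statements of [1].

### B. Matching Lower Bounds

We insert a tree of extrapolations into a given stress matrix $\Omega^0$ that satisfies Assumption 1 and $\|\Omega^0\|_\infty\le W$.

Take a tree with root $o$ in which each vertex has at most two children. Let $\mathcal L$ be its set of $N$ leaves and $\mathcal I$ its set of inner vertices. Give each leaf the weight $g_b=\sigma\in(0,1]$ and each inner vertex a weight $g_b\ge1$. For $b\in\mathcal I$, let $h_b$ be the largest weight among $b$ and its children. Define the invertible triangular matrix $L$ by
$$(Lx)_b=\sigma x_b\ \ (b\in\mathcal L),\qquad (Lx)_b=\frac1{h_b}\Big(g_bx_b-\sum_{b'\text{ child of }b}g_{b'}x_{b'}\Big)\ \ (b\in\mathcal I).$$
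Then $\|L\|_\infty\le3$ and $\|L^T\|_\infty\le2$, and $L^TL$ has at most five nonzero entries per row.

Assign to the vertices disjoint *cells* $\mathcal C_b$ of at most $\nu+2$ followers. Each cell must support a unit vector $s_b$ orthogonal to all affine vectors. Any $\nu+2$ followers support such a vector. Let $S$ have columns $s_b$, put $\Pi=I-SS^T$, and define
$$\Omega=c_W\big(\sigma^2\,\Pi\Omega^0\Pi+SL^TLS^T\big).\tag{12}$$
Since $\|S\|_\infty\le1$ and $\|S^T\|_\infty\le\sqrt{\nu+2}$, we can choose $c_W>0$, depending only on $W$ and $\nu$, so that $\|\Omega\|_\infty\le W$. Moreover, $\Omega\succeq0$, and $\Omega x=0$ exactly when $S^Tx=0$ and $\Pi x$ is affine, that is, when $x$ is affine. Thus Assumption 1 holds. If $\Omega^0$ has degree at most $\Delta$, then $\Omega$ has degree at most $(\nu+2)^2(\Delta+3)$.

Run the protocol with this $\Omega$. Let $x_b(t)$ and $\vartheta_b(t)$ be the first coordinates of $\sum_is_{b,i}(\hat y_i-v_i)$ and $\sum_is_{b,i}\hat\theta_i$. We use initial data with
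$$\sum_{b\in\mathcal L}x_b(0)\ge RN/2.\tag{13}$$
This is compatible with Assumption 3. For instance, let $\tilde y(0)$ have first coordinates $\frac34R\sum_{b\in\mathcal L}s_b$ and all other coordinates zero. Each follower's value may then be perturbed by up to $R/(4\sqrt{\nu+2})$.

For $b\in\mathcal I$, let $G_b$ be the sum of $h_{b'}^2$ over $b$ and its inner descendants, and put $\chi_b=G_b/g_b$. Put $G_b=\chi_b=0$ on the leaves.

**Lemma 2.** Suppose that Assumptions 2–3 and (13) hold and that $n\le8(\nu+2)N$. There is $c_0>0$, depending only on the local data, such that $\tau=c_0/\sigma^2$ and $\Theta_b=\int_0^\tau\vartheta_b\,dt$ satisfy
$$N\sqrt\tau\lesssim g_o\max_{i\in\mathcal C_o}\Big\|\int_0^\tau(\hat y_i-v_i)\,dt\Big\|+\sum_{b\in\mathcal I}\chi_b|\Theta_b|,\tag{14}$$
$$\sum_b\Theta_b^2\lesssim N,\qquad\sum_b\Theta_b^4\lesssim\tau^2N,\qquad\Theta_o^2\lesssim\tau\mathcal D(\tau).\tag{15}$$
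The implied constants do not depend on $\sigma$, the tree or its weights.

*Proof.* We have
$$\Theta_b^2\le\sum_{i\in\mathcal C_b}\Big\|\int_0^\tau\hat\theta_i\,dt\Big\|^2\le\tau\sum_{i\in\mathcal C_b}d_i(\tau).$$
So (8) and Theorem 1 give (15).

We next show that the leaves move little on average. Let $U$ be the union of the leaf cells. A vector $x$ supported on $\mathcal L$ has $\|Lx\|^2\le3\sigma^2\|x\|^2$. Hence the principal submatrix $\Omega_{UU}$ has norm $\lesssim\sigma^2$. Positive semi-definiteness gives $\|(\Omega\zeta)_U\|^2\le\|\Omega_{UU}\|\,|\zeta|_\Omega^2$ for every $\zeta$. By (5) with $T=\tau$, it follows that $\sum_{i\in U}\alpha_i\lesssim\sigma^2n$. Therefore
$$\sum_{i\in U}\int_0^\tau\|\dot y_i\|\,dt\le\sqrt\tau\Big(\sum_id_i(\tau)^2\Big)^{1/2}\Big(\sum_{i\in U}\alpha_i\Big)^{1/2}\lesssim\sigma\sqrt\tau\,N.$$
For small $c_0$ the left side is at most $RN/4$. Then $\sum_{b\in\mathcal L}x_b(t)\ge RN/4$ throughout $[0,\tau]$.

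Since $S^T\Pi=0$, we have $\vartheta=c_WL^TLx$. Also, $(L\chi)_b$ equals $h_b$ on $\mathcal I$ and zero on $\mathcal L$. The following sum therefore telescopes:
$$c_W^{-1}\chi^T\vartheta=\sum_{b\in\mathcal I}h_b(Lx)_b=g_ox_o-\sigma\sum_{b\in\mathcal L}x_b.$$
Integrating over $[0,\tau]$ and using $\sigma\tau=\sqrt{c_0\tau}$ gives (14). ∎

**Theorem 2.** There are constants $\tau$ and $n_0$, depending only on the local data, with the following property. Let $n\ge n_0$ and $n_l=\nu+1$. Let $\Omega^0$ satisfy Assumption 1 and $\|\Omega^0\|_\infty\le W$. Then some stress matrix (12) has $\lambda_{\min}(\Omega_{ff})\gtrsim\lambda_{\min}(\Omega^0_{ff})$, and all its solutions satisfying Assumptions 2–3 and (13) obey
$$\mathcal D(\tau)\gtrsim n^{1/2},\qquad\mathcal P(\tau)\gtrsim n^{3/4},\qquad\mathcal M(\tau)\gtrsim n^{7/8}.$$

*Proof.* Let $N=2^J$ be the largest power of two with $2N(\nu+2)\le n_f$. Then $n\le8(\nu+2)N$ for large $n$. Use the complete binary tree with leaves at level $0$ and root at level $J$. Set $g_b=(4/3)^k$ at level $k$ for $1\le k<J$. Set $g_o=\kappa N^{1/4}$, where the constant $\kappa\ge1$ is fixed below.

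At level $k<J$,
$$G_b=\sum_{j=1}^k2^{k-j}(16/9)^j\le8\cdot2^k,\qquad\chi_b\le8(3/2)^k.$$
For $N\ge\kappa^4$ we have $h_o^2\le N$, and so $\chi_o\le9N^{3/4}/\kappa$. Level $k$ has $N2^{-k}$ vertices. Applying Hölder's inequality on each level, with either of the first two bounds in (15), gives
$$\frac1{N\sqrt\tau}\sum_{b\in\mathcal I}\chi_b|\Theta_b|\lesssim\frac1\kappa+\sum_{k\ge1}\Big(\frac32\Big)^k\min\Big\{\frac{2^{-k/2}}{\sqrt\tau},\,2^{-3k/4}\Big\}.$$
Since $3/2<2^{3/4}$, the series tends to zero as $\tau\to\infty$ by dominated convergence. Fix $\kappa$ and $\tau\ge c_0$ so large that the last term of (14) is absorbed by the left side. This also fixes $\sigma=\sqrt{c_0/\tau}$, independently of $n$. Some agent $i\in\mathcal C_o$ then satisfies
$$\Big\|\int_0^\tau(\hat y_i-v_i)\,dt\Big\|\gtrsim n^{3/4}.\tag{16}$$

*Gain.* By (16), $\sup_{t\le\tau}\|\tilde y_i\|\gtrsim n^{3/4}$. By (5), $\|\tilde y_i(t)\|^2\lesssim nd_i(t)$. Hence $d_i(\tau)\gtrsim n^{1/2}$.

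*Error.* Integrate (4) over $[0,\tau]$. Since $B$ is injective and $\|\epsilon_{z_i}\|\le2\sup_{t\le\tau}\|e_i\|$, the left side of (16) is $\lesssim1+\sup_{t\le\tau}\|e_i\|$. As $\|\delta_i\|\lesssim1$, we obtain $\mathcal P(\tau)\gtrsim n^{3/4}$.

*Broadcasts.* The $M$ broadcasts of agent $i$ divide $[0,\tau]$ into at most $M$ intervals. Let $r_j$ be the supremum of $\|\epsilon_{y_i}\|$ on the $j$-th interval. The displacement of $y_i$ never exceeds $\sum_jr_j$, so $\sum_jr_j\gtrsim n^{3/4}$. Each interval starts with $\epsilon_{y_i}=0$, so $r_j^2\le2\int\|\epsilon_{y_i}\|\|\dot y_i\|\,dt$ over that interval. By the Cauchy–Schwarz inequality and Theorem 1,
$$\frac{n^{3/2}}M\lesssim\int_0^\tau d_i\|\epsilon_{y_i}\|\|\hat\theta_i\|\,dt\le\beta_i^{1/2}\Big(\int_0^\tau d_i\dot d_i\,dt\Big)^{1/2}\lesssim n^{1/8}n^{1/2}.$$
Thus $M\gtrsim n^{7/8}$.

*Spectral gap.* Let $\|Lx\|=1$, and let $X_k$ be the norm of $x$ on level $k$. Then $X_0\le1/\sigma$, and $X_k\le1+\sqrt{9/8}\,X_{k-1}$ for $1\le k<J$. Hence $X_k\lesssim(9/8)^{k/2}$ for $k<J$, and
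$$g_o|x_o|\le h_o+\sqrt2\,(4/3)^{J-1}X_{J-1}\lesssim\sqrt N.$$
It follows that $\|L^{-1}\|\lesssim N^{1/4}$. The projector $\Pi$ preserves vectors supported on $V_f$, so (12) gives
$$\lambda_{\min}(\Omega_{ff})\gtrsim\min\{\lambda_{\min}(\Omega_{ff}^0),\,n^{-1/2}\}.$$
Testing $\Omega^0_{ff}$ on the all-one vector, as in [9], gives $\lambda_{\min}(\Omega^0_{ff})\le(\nu+1)W/n_f$. The first term is therefore the minimum for large $n$. ∎

**Remark 2.** On the same network, from the same initial data, frozen coupling gains give $\mathcal P(\tau)\lesssim1$ by Theorem 1. The overshoot is thus caused by the adaptation.

**Remark 3.** Theorem 2 is a worst-case statement, and continuous communication shows what it relies on. In that case, nonnegative weights make $\max_i\|\tilde y_i\|$ nonincreasing. Moreover, (11) becomes a conservation law. If all followers start from $y_i(0)=0$, then $\sum_id_i^2$ grows by at most $v_l^T\Omega_{ll}v_l$, because $v$ is affine. The construction uses negative weights together with coherent non-affine errors, such as estimates left over from another nominal shape.

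### C. Formations with Short Links

The binary tree branches exponentially. Limited volume growth prevents the resulting concentration.

**Theorem 3.** Let Assumptions 1–3 hold. Suppose that, for every $r\ge1$, at most $\Lambda r^\gamma$ agents lie within $r$ hops of any agent. Then, for all $T$,
$$\mathcal D(T)\lesssim\log^{12}n\quad\text{if }\gamma=2,\qquad\mathcal D(T)\lesssim1\quad\text{if }\gamma<2,$$
with constants that also depend on $\Lambda$ and $\gamma$.

The case $\gamma=2$ includes all planar nominal configurations with unit separation and links of bounded length.

*Proof.* We combine Chebyshev expansions [12] with exponential weights [13]. We may assume that a follower $i_0$ attains $\mathcal D=\mathcal D(T)$. Work on the followers in its connected component. Let $\rho_i$ be the hop distance from $i_0$, and put $\rho=\mathrm{diag}\{\rho_i\}$.

*A local square root.* Let $M_j$ be the $j$-th Chebyshev polynomial evaluated at $I-2\Omega_{ff}/W$. Then $\|M_j\|\le1$, and $M_j$ connects only agents at most $j$ hops apart. For $r\ge1$ put
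$$Q=\frac{4\sqrt W}\pi\sum_{1\le j\le r}\frac{I-M_j}{4j^2-1},\qquad E=e^{-\rho/r}.$$
The Fourier series $|\sin(\xi/2)|=\frac4\pi\sum_{j\ge1}\frac{1-\cos j\xi}{4j^2-1}$ shows that $0\preceq Q\preceq\Omega_{ff}^{1/2}$ and $\|\Omega_{ff}^{1/2}-Q\|\lesssim1/r$. These matrices commute, so for every $\zeta$,
$$\|Q\zeta\|\le|\zeta|_\Omega,\qquad\|(Q^2-\Omega_{ff})\zeta\|\lesssim|\zeta|_\Omega/r.\tag{17}$$

The function $s\mapsto e^{\iota s\rho}M_je^{-\iota s\rho}$ is a trigonometric polynomial of degree at most $j$, with norm at most one for real $s$. Bernstein's inequality states that differentiating such a polynomial multiplies its supremum norm by at most $j$. Evaluating the Taylor series at $s=\pm\iota/r$ gives
$$\|E^{\pm1}M_jE^{\mp1}-M_j\|\le e^{j/r}-1\le2j/r\qquad(j\le r).$$
Consequently,
$$\|E^{\pm1}QE^{\mp1}-Q\|\lesssim\frac{\log(2r)}r,\qquad\|EQE^{-1}\|+\|E\Omega_{ff}E^{-1}\|\lesssim1.\tag{18}$$

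*Decomposition by distance.* Regard $D(t)$ and $\epsilon_y(t)$ as given signals. The estimator equation is then linear in the data $(\tilde y(0),\epsilon_y)$. Split these data over the shells $2^k\le1+\rho_i<2^{k+1}$, where $0\le k\le\log_2n$. Let $(\zeta(0),\epsilon)$ be the part on shell $k$, and solve
$$\dot\zeta=-D\theta^{(k)},\qquad\theta^{(k)}=\Omega_{ff}(\zeta+\epsilon).$$
By linearity, $\hat\theta=\sum_k\theta^{(k)}$. Identity (10) also holds for $(\zeta,\epsilon)$. Together with (6), it gives
$$\int_0^T|\zeta|_\Omega^2dt\lesssim\Sigma_k:=\|\zeta(0)\|^2+\int_0^T\|\epsilon\|^2dt\lesssim2^{\gamma k}\mathcal D^{1/2}.\tag{19}$$

*Contribution of one shell.* Take $r=2^k/(k+1)\ge1$. Then $E_{ii}\le e^{-k}$ on the shell. Write $E^{-1}QE^2Q\zeta=E\theta^{(k)}+\psi$, where
$$\psi=(E^{-1}QE-EQE^{-1})EQ\zeta+E(Q^2-\Omega_{ff})\zeta-E\Omega_{ff}\epsilon.$$
By (17) and (18),
$$\|\psi\|\lesssim(k+1)^22^{-k}\big(|\zeta|_\Omega+\|\epsilon\|\big),\qquad\|EQ\zeta(0)\|^2\lesssim4^{-k}\Sigma_k.$$
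Since $D$ and $E$ are diagonal and $E_{i_0i_0}=1$,
$$\frac d{dt}\|EQ\zeta\|^2=-2(E\theta^{(k)}+\psi)^TDE\theta^{(k)}\le-d_{i_0}\|\theta^{(k)}_{i_0}\|^2+\mathcal D\|\psi\|^2.$$
Integrating and using (19) yields
$$\int_0^Td_{i_0}\|\theta^{(k)}_{i_0}\|^2dt\lesssim\mathcal D^{3/2}(k+1)^42^{(\gamma-2)k}.$$

Finally, $\int_0^Td_{i_0}\|\hat\theta_{i_0}\|^2dt=(\mathcal D^2-d_{i_0}(0)^2)/2$. The triangle inequality in the weighted $L_2$ norm gives
$$\mathcal D\lesssim1+\mathcal D^{3/4}\sum_{0\le k\le\log_2n}(k+1)^22^{(\gamma-2)k/2}.$$
The sum is $O(\log^3n)$ for $\gamma=2$ and bounded for $\gamma<2$. ∎

### D. A Modification with Size-independent Error

Suppose that the followers know a number $\bar v>0$ with $\|v_j\|\le\bar v$ for all $j\in V$. Let $\mathrm{sat}$ be the projection onto the centered ball of radius $\bar v$. Follower $i$ knows $W_i=\sum_j|\Omega_{ij}|$. In the spirit of the switching leakage of robust adaptive control [14], replace its estimator by
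$$\dot y_i=-d_i\big[\hat\theta_i+2W_i\big(y_i-\mathrm{sat}(y_i)\big)\big].\tag{20}$$

**Theorem 4.** Under Assumptions 1–3, the protocol with (20) has bounded gains and no Zeno behavior, and $p_i\to p_i^*$. With constants that also depend on $\bar v$, we have $\mathcal P(T)\lesssim1$ and $\mathcal D(T)\lesssim1+T$ for all $T$. For each $T$, the count $\mathcal M(T)$ is bounded independently of $n$.

*Proof.* Since $v_i$ lies in the ball, $\tilde y_i^T(y_i-\mathrm{sat}(y_i))\ge0$. Thus (10) holds with $\le$ in place of equality, and the proofs of (5)–(7) are unchanged. By (5) all gains are bounded. Existence and convergence follow as in Theorem 1.

Initially $\|y_i\|\le\bar v+R$. Suppose there is a first time at which some $\|y_i\|$ reaches $2\bar v+R$. Shortly before that time,
$$\frac d{dt}\|y_i\|\le d_iW_i\big[2\bar v+R-2(\|y_i\|-\bar v)\big]<0,$$
which is a contradiction. Hence $\|\tilde y_i\|\lesssim1$, so $\dot d_i\lesssim1$, and (7) gives $\mathcal P(T)\lesssim1$. On $[0,T]$, all gains and all speeds $\|\dot z_i\|,\|\dot y_i\|$ now have bounds independent of $n$. The offset in (3) then gives a lower bound on inter-event times that is independent of $n$. ∎

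## IV. Examples

Both cases are treated analytically and apply to any plant and target satisfying Assumption 2.

**Case 1 (any shape in general position).** Suppose that any $\nu+1$ nominal positions are affinely independent, and take $\nu+1$ leaders. Let $\omega_j$ be a unit vector orthogonal to all affine vectors and supported on agents $j,\dots,j+\nu+1$. Its entries on these agents are nonzero, so $\omega_1,\dots,\omega_{n-\nu-1}$ are linearly independent. A constant multiple of $\sum_j\omega_j\omega_j^T$ is therefore an admissible $\Omega^0$ of degree at most $2\nu+2$ (compare the lateration stresses of [15]).

Theorem 2 turns it into a bounded-degree stress that attains the orders $n^{1/2}$ and $n^{3/4}$. These exponents are thus sharp for every such sequence of shapes.

**Case 2 (a cubic lattice with short links).** Let the nominal positions be $\{1,\dots,3\ell\}^3$, so that $n=27\ell^3$. Let four non-coplanar corners be the leaders.

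**Proposition 1.** For large $\ell$ there are a stress matrix with all links shorter than $7$ and initial data, satisfying Assumptions 1 and 3, for which $\mathcal D(\tau)\gtrsim n^{1/6}$ at a time $\tau\lesssim n^{2/3}$.

*Proof.* For each $3\times3\times3$ subcube, take the orthogonal projector onto the vectors that are supported there and orthogonal to all affine vectors. Let $\Omega^0$ be the sum of these projectors, scaled so that $\|\Omega^0\|_\infty\le W$. Subcubes that differ by a unit shift share non-coplanar points. The kernel therefore consists exactly of the affine vectors.

Partition the lattice into $N=\ell^3$ such subcubes, called blocks and indexed by $(i,j,k)$. As cells use the five vertical triples of each block that avoid its corners, with $s_b=(1,-2,1)/\sqrt6$. Put a leaf $b^0_{ijk}$ in every block. Define the inner vertices by the following table, omitting children that have a zero subscript.

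| Vertex | Block | Children | $g_b$ | Bound on $G_b$ |
|---|---|---|---|---|
| $b^1_{ijk}$ | $(i,j,k)$ | $b^0_{ijk},\ b^1_{i-1,j,k}$ | $1$ | $\ell$ |
| $b^2_{jk}$ | $(\ell,j,k)$ | $b^1_{\ell jk},\ b^2_{j-1,k}$ | $\ell^{1/2}$ | $2\ell^2$ |
| $b^3_k$ | $(\ell,\ell,k)$ | $b^2_{\ell k},\ b^3_{k-1}$ | $\ell$ | $3\ell^3$ |
| $o$ | $(\ell,\ell,\ell)$ | $b^3_\ell$ | $\ell^{1/4}$ | $4\ell^3$ |

Parents, children and siblings lie in equal or face-adjacent blocks, so their links have length at most $\sqrt{33}$. The links of $\Pi\Omega^0\Pi$ have length at most $\sqrt{44}$.

Choose initial data satisfying (13). The table gives $\sum_{b\ne o}\chi_b^2\le14\ell^5$ and $\chi_o\le4\ell^{11/4}$. By (15), $\sum_{b\ne o}\chi_b|\Theta_b|\lesssim\ell^4$. Choose $\sigma$ so that $\sqrt\tau=\kappa\ell$, with a constant $\kappa$ large enough for the left side of (14) to absorb this sum. Then (5), (14) and (15) give
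$$\ell^4\lesssim\ell^{1/4}\tau\sqrt{n\mathcal D(\tau)}+\ell^{11/4}\sqrt{\tau\mathcal D(\tau)}\lesssim\ell^{15/4}\sqrt{\mathcal D(\tau)}.$$
Hence $\mathcal D(\tau)\gtrsim\ell^{1/2}\gtrsim n^{1/6}$. ∎

## V. Conclusions

The protocol of [1] converges for every network size, but its worst-case transient grows with the size. Under bounded local data, the largest coupling gain has order $n^{1/2}$ and the largest error has order $n^{3/4}$. Short links between separated agents keep the gains polylogarithmic in the plane, though not in space. With a known bound on the compensation terms, local leakage removes the size dependence of the error bound.

Three estimates are not shown to be sharp. The broadcast exponent $7/8$ is only a lower bound. The gain exponent for short links in space lies between $1/6$ and $1/2$. We do not know whether the planar bound needs any logarithmic factor. Directed graphs and random initial errors also remain to be studied.
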